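# Exact regret for multi-group mean estimation under every monotone norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst spreads $T$ samples over $G$ groups with unknown variances and is judged by a norm of the vector of variances of the sample means. The existing guarantees concern $p$-norms, and they exceed the known lower bounds by logarithmic factors. We determine the leading term of the optimal normalized regret, including its constant, for every monotone norm. It is the value $\rho_T$ of an explicit convex program.

Our algorithm, Variance-Smoothing, uses three batches and optimizes a Gaussian average of the objective. For distributions with a finite ninth moment, its regret is at most $(1+o(1))\rho_T$ at almost every variance vector and at most $(5+o(1))\rho_T$ at every one. For Gaussian, exponential and bounded-kurtosis feedback, no policy improves on $\rho_T$ by a constant factor over any open set of variance vectors. For $p$-norms this removes the logarithms from the best previous bounds and gives the optimal constants. For other norms, every polynomial rate between $T^{-1/2}$ and $T^{-1}$ occurs.

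## 1. Introduction

A survey or experiment that reports one mean per group must decide how many observations each group receives. Noisy groups need more, but the noise levels become known only as data arrive. Aznag, Cummings and Elmachtoub (2025) study this problem when the final sample sizes $n_g$ are scored by the $p$-norm of $(\sigma_g^2/n_g)_{g\in[G]}$. Their main results, Theorems 4.1 and 4.2 of that paper, bound the normalized regret of the algorithm Variance-UCB. For sub-Gaussian, Gaussian and exponential feedback, the bounds have order $\sqrt{\log T/T}$ when $p=\infty$ and $\log T/T$ when $p<\infty$.

Many natural scores are not $p$-norms. An analyst may care about the $k$ worst-estimated groups, or may add the largest variance to the total variance. The targets may also be overlapping subpopulations with means $\sum_g a_{jg}\mu_g$, whose worst variance is $\max_j\sum_g a_{jg}^2\sigma_g^2/n_g$. All of these are monotone norms, and one such norm can be smooth at some allocations and have kinks at others. We ask for the best possible regret under an arbitrary monotone norm.

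### 1.1. Our contributions

- **One regret bound for all norms.** Theorem 4.1 bounds the regret of a single algorithm by a single quantity $\rho_T$. It assumes no smoothness, symmetry or separability of the norm, and the algorithm needs no tail parameter.

- **A matching lower bound.** Theorem 4.2 shows that the leading constant is optimal for every norm, under every smooth, compactly supported prior on the log-variances.

- **Optimal constants for $p$-norms.** The logarithmic factors in the earlier bounds disappear. For Gaussian feedback and finite $p$, the coefficient of $1/T$ drops from $43pG\log T$ to $p^2(G-1)/(p+1)$.

- **New regimes.** The optimal rate can be $T^{-\alpha/2}$ for any $\alpha\in(1,2)$. For a fixed norm, it can also switch between $T^{-1/2}$ and $T^{-1}$ as the variances change.

| Objective | Aznag et al. (2025) | This paper |
|---|---|---|
| $\ell_p$, $p<\infty$ | $43pG\frac{\log T}{T}$ | $\frac{p^2}{p+1}\frac{G-1}{T}$ (Corollary 5.1) |
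| $\ell_\infty$ | $2\sqrt3\frac{\lVert\sigma\rVert_1}{\lVert\sigma\rVert_2}\sqrt{\frac{\log T}{T}}$ | $c(\theta)\sqrt{2/T}$ (Proposition 5.2) |
| $N_\alpha$, equal variances | not covered | $\alpha^{-1}\mathbb E\lvert Z_1\rvert^\alpha(2/T)^{\alpha/2}$ (Proposition 5.3) |
| Any monotone norm | not covered | $\rho_T$ (Theorems 4.1 and 4.2) |

**Table 1.** Leading terms of the normalized regret for Gaussian feedback.

### 1.2. Related work

The worst-group objective goes back to Antos et al. (2008) and Carpentier et al. (2011). Aznag et al. (2023) introduced $p$-norms and identified the powers of $T$. Our starting point is the general analysis in Aznag et al. (2025). Wei et al. (2025) show that staged plug-in rules can replace optimism, again with normalized regret of order $\sqrt{\log T/T}$ and $\log T/T$. Aznag et al. (2026) prove a local minimax lower bound of order $T^{-1/2}$ for $p=\infty$ and general hypothesis classes, with an unspecified constant. Berthet and Perchet (2017) treat general smooth convex functions of the sampling proportions, up to logarithmic factors. To our knowledge, no earlier work determines the regret for a general norm.

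Several of our tools are classical. Three-batch sampling appears in Hall (1981), and randomized smoothing of nonsmooth objectives in Duchi et al. (2012). The quantity $\rho_T$ is an expected value of perfect information (Raiffa and Schlaifer 1961). Lemma 2.1(b) adapts the nonexpansiveness of proximal maps (Moreau 1965), and Lemma 6.4 is in the spirit of Rockafellar (1985). Lemma 6.3 is a known type of Gaussian comparison (Hajek 1985, Hargé 2004), which we prove for completeness. The lower bound uses the flat-prior argument for location families (Girshick and Savage 1951). The main new step is to observe that the smoothed allocation is a contraction in the very metric that makes the estimation noise standard Gaussian.

### 1.3. Organization of the paper and notation

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the main theorems, Section 5 evaluates them for particular norms, and Section 6 proves them. Section 7 concludes, and the appendices contain the remaining proofs.

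Operations on vectors act coordinatewise. We write $\|\cdot\|$ for the maximum norm, $\Delta_G$ for the probability simplex, and $Z,Z'$ for independent standard Gaussian vectors in $\mathbb R^G$. For positive weights $\lambda$, put $\|u\|_\lambda^2=\sum_g\lambda_gu_g^2$ and $\operatorname{Var}_\lambda(u)=\min_{a\in\mathbb R}\|u-a\mathbf 1\|_\lambda^2$. For $\lambda\in\Delta_G$, put
$$\psi_\lambda(u)=\log\sum_g\lambda_ge^{u_g}-\langle\lambda,u\rangle .$$
Then $\psi_\lambda(u)\le\|u\|^2/2$, and $\psi_\lambda(u)=\frac12\operatorname{Var}_\lambda(u)(1+O(\|u\|))$ for $\|u\|\le1$. Limits are taken as $T\to\infty$ with $G$ and the norm fixed. The constant $C$ does not depend on $T$ and may change between occurrences.

## 2. Problem formulation

Group $g\in[G]$, where $G\ge2$, has an unknown distribution $\mathcal D_g$ with variance $\sigma_g^2>0$. In each of $T$ periods, a policy $\pi$ picks a group on the basis of the past and observes an independent sample from it. Let $n$ be the vector of final counts.

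Let $N$ be a *monotone norm* on $\mathbb R^G$, meaning that $N(z)\le N(z')$ whenever $0\le z\le z'$. Set $R(n;\sigma)=N(\sigma^2/n)$, which is infinite if some $n_g=0$. Let $R^*(\sigma)$ be its minimum over real $n>0$ with $\sum_gn_g=T$. Following Aznag et al. (2025), we measure performance by
$$\operatorname{Regret}_T(\pi,\mathcal D)=\frac{\mathbb E\,R(n;\sigma)}{R^*(\sigma)}-1 .$$

We work in logarithmic coordinates. Define
$$\theta=\log\sigma^2,\qquad \Phi(y)=\log N(e^y),\qquad \Psi(x)=\sum_ge^{x_g}-1 .$$
For a diagonal matrix $S\succeq0$, let $\Phi_S(y)=\mathbb E\,\Phi(y+S^{1/2}Z)$ and
$$V_S(\theta)=\min_{x\in\mathbb R^G}\{\Phi_S(\theta-x)+\Psi(x)\}. \tag{2.1}$$

**Lemma 2.1 (Optimal allocations).** *The function $\Phi_S$ is convex, and its subgradients lie in $\Delta_G$. Moreover:*

*(a) Program (2.1) has a unique minimizer $x_S(\theta)$, characterized by $\lambda_S(\theta):=e^{x_S(\theta)}\in\partial\Phi_S(\theta-x_S(\theta))$. It is bounded on compact sets of $(\theta,S)$.*

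*(b) For all $\theta,\theta'$, there are weights $\mu_g$ between $\lambda_S(\theta)_g$ and $\lambda_S(\theta')_g$ such that $\|x_S(\theta)-x_S(\theta')\|_\mu\le\|\theta-\theta'\|_\mu$. In particular, $x_S$ is locally Lipschitz, uniformly for bounded $S$.*

*(c) For all $\theta,u$, we have $0\le V_S(\theta+u)-V_S(\theta)-\langle\lambda_S(\theta),u\rangle\le\psi_{\lambda_S(\theta)}(u)$.*

For $S=0$ we write $V,x^*,\lambda^*$, and we set $y^*(\theta)=\theta-x^*(\theta)$. Since $\lambda^*\in\Delta_G$, the optimal allocation under complete information is $T\lambda^*(\theta)$, and $V(\theta)=\log(TR^*(\sigma))$. Therefore
$$\frac{R(n;\sigma)}{R^*(\sigma)}=e^{L(\log(n/T),\,\theta)},\qquad L(x,\theta):=\Phi(\theta-x)+\Psi(x)-V(\theta)\ge0. \tag{2.2}$$

## 3. Variance-Smoothing algorithm

Like Variance-UCB, our algorithm leaves estimation to a subroutine. The subroutine returns an estimate of a log-variance and an estimate of its noise level.

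**Definition 3.1 (Admissible procedure).** A procedure maps $k$ samples to a pair $(\hat\theta_k,\hat v_k)\in\mathbb R\times\mathbb R_+$. It is *admissible* for a distribution of variance $\sigma^2$, with *noise level* $v\ge0$, if the following holds for some $\gamma\in(0,1/2]$ and $C_0<\infty$. For each $k$, the samples can be coupled with a standard normal $Z_1$ so that, with probability at least $1-C_0k^{-1-\gamma}$,
$$\bigl|\hat\theta_k-\log\sigma^2-\sqrt{v/k}\,Z_1\bigr|\le C_0k^{-1/2-\gamma},\qquad |\hat v_k-v|\le C_0k^{-\gamma}.$$

**Lemma 3.1 (Standard procedures).** *The logarithm of the sample variance, paired with the sample kurtosis minus one, is admissible for every distribution with a finite ninth moment. Its noise level is the kurtosis minus one, so $v=2$ for Gaussian distributions. For exponential distributions, $(2\log\bar Y,4)$ is admissible with $v=4$, where $\bar Y$ is the sample mean. The constants depend only on a bound on the standardized ninth absolute moment.*

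### 3.1. The algorithm

Throughout, $\varepsilon=(\log T)^{-2}$.

**Algorithm 1: Variance-Smoothing (VS).** *Input:* a norm $N$, a horizon $T$ and a procedure.

1. **Pilot.** Draw $m=\lceil\varepsilon T\rceil$ samples from each group. Let $\theta^0$ be the estimated log-variances and $\hat v$ the largest estimated noise level. Set $\lambda^0=\lambda^*(\theta^0)$ and $S=\operatorname{diag}(\hat v/(T\lambda_g^0))$.
2. **Main batch.** Draw $k_g=\lfloor(1-\varepsilon)T\lambda_g^0\rfloor-m$ more samples from group $g$. Compute the estimate $\hat\theta$ from these samples alone.
3. **Final batch.** Round each coordinate of $T\lambda_S(\hat\theta)$ up or down to obtain integers $n_g$ with sum $T$. Sample until group $g$ has $n_g$ observations.

If a step is infeasible, because $Gm>T$, some $k_g<1$ or some $n_g<m+k_g$, spend the remaining budget arbitrarily. *Output:* the sample means.

The final batch is a vanishing part of the budget, but it is large enough to correct the pilot's error. Smoothing determines how this correction hedges against the error left in $\hat\theta$.

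## 4. Regret analysis for Variance-Smoothing

### 4.1. The value of information

A good policy draws about $T\lambda_g^*$ samples from group $g$, so it learns $\theta_g$ up to an error of variance about $v/(T\lambda_g^*)$. The next definition gives the cost of allocating under that much uncertainty.

**Definition 4.1 (Value of information).** For $v>0$, let $S_T(\theta)=\operatorname{diag}(v/(T\lambda_g^*(\theta)))$ and $\xi\sim\mathcal N(0,S_T(\theta))$. Define
$$\rho_T(\theta)=\min_x\mathbb E\,L(x,\theta+\xi),\qquad \kappa_T=\mathbb E\operatorname{Var}_{\lambda^*}(\xi)=\frac{v(G-1)}{T}.$$

**Lemma 4.1 (Range of $\rho_T$).** *Uniformly on compact sets of $(\theta,v)$,*
$$(1-o(1))\,\kappa_T/4\le\rho_T(\theta)\le CT^{-1/2}.$$

### 4.2. Main regret bounds

**Theorem 4.1 (Regret bound for every monotone norm).** *Let $N$ be a monotone norm. Suppose the procedure is admissible for each $\mathcal D_g$ with noise level $v_g$, and that $v:=\max_gv_g>0$.*

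*(a) For every $\theta$,*
$$\operatorname{Regret}_T(\mathrm{VS},\mathcal D)\le(1+o(1))\bigl(\rho_T(\theta)+\kappa_T\bigr)\le(5+o(1))\,\rho_T(\theta).$$
*This holds uniformly over instances with common constants $\gamma,C_0$ and with $(\theta,v)$ in a compact subset of $\mathbb R^G\times(0,\infty)$.*

*(b) If $\lambda^*$ is differentiable at $\theta$, as it is for Lebesgue-almost every $\theta$, then*
$$\operatorname{Regret}_T(\mathrm{VS},\mathcal D)\le(1+o(1))\,\rho_T(\theta).$$

For the lower bound, let $\mathcal D_\theta$ be the instance in which group $g$ has the law of $e^{\theta_g/2}W$, where either

- (i) $W$ is symmetric and $W^2$ is gamma distributed with mean $1$ and variance $v$; or
- (ii) $W$ is standard exponential and $v=4$.

Family (i) is sub-Gaussian with kurtosis $v+1$, and it is Gaussian when $v=2$. For both families, Lemma 3.1 supplies a procedure with noise level $v$.

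**Theorem 4.2 (Optimality for every monotone norm).** *Fix a monotone norm and one of these families.*

*(a) If $q$ is a compactly supported probability density on $\mathbb R^G$ and $\sqrt q$ is Lipschitz, then*
$$\inf_\pi\int\operatorname{Regret}_T(\pi,\mathcal D_\theta)\,q(\theta)\,d\theta=(1+o(1))\int\rho_T(\theta)\,q(\theta)\,d\theta .$$

*(b) For any $\theta$ and any radii $r_T$ with $\log T/T=o(r_T^2)$ and $r_T^2=o(\rho_T(\theta))$,*
$$\inf_\pi\sup_{\|\theta'-\theta\|\le r_T}\operatorname{Regret}_T(\pi,\mathcal D_{\theta'})=(1+o(1))\,\rho_T(\theta).$$

*Variance-Smoothing attains both values asymptotically.*

The infima include fully sequential policies that know the family and the prior or neighborhood. Part (a) implies that every sequence of policies satisfies $\sup_{\theta\in U}\operatorname{Regret}_T(\pi,\mathcal D_\theta)/\rho_T(\theta)\ge1-o(1)$ on every nonempty open set $U$. Part (b) also covers exceptional points that a fixed prior cannot detect.

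## 5. Instantiation of regret bounds for specific families of norms

In this section $\theta$ is fixed, $\lambda=\lambda^*(\theta)$, $\Lambda=\operatorname{diag}(\lambda)$ and $y^*=y^*(\theta)$. Proposition 5.1 is proved in Section 6.3, and the other two propositions in Appendix B.

### 5.1. Smooth norms

**Proposition 5.1.** *If $\Phi$ has a second-order Taylor expansion at $y^*$ with Hessian $H$, then*
$$T\rho_T(\theta)\to\frac v2\operatorname{tr}\bigl(\Lambda^{-1}H(H+\Lambda)^{-1}H\bigr).$$

**Corollary 5.1 (Finite $p$-norms).** *For $1\le p<\infty$ and every instance covered by Theorem 4.1,*
$$\operatorname{Regret}_T(\mathrm{VS},\mathcal D)\le(1+o(1))\,\frac{p^2}{2(p+1)}\cdot\frac{v(G-1)}{T}.$$
*In families (i) and (ii), no policy has a smaller worst-case constant over any nonempty open set of $\theta$.*

*Proof.* The map $\lambda^*\propto\sigma^{2p/(p+1)}$ is smooth, so Theorem 4.1(b) applies. Here $H=p(\Lambda-\lambda\lambda^\top)$, so $\Lambda^{-1/2}H\Lambda^{-1/2}$ is $p$ times a projection of rank $G-1$. The trace in Proposition 5.1 is therefore $(G-1)p^2/(p+1)$. Optimality follows from Theorem 4.2(a) and Fatou's lemma. ∎

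For $p=1$ the bound is $\kappa_T/4$. By Lemma 4.1, no monotone norm has an asymptotically smaller $\rho_T$.

### 5.2. Norms with kinks

**Proposition 5.2.** *For every monotone norm,*
$$\sqrt{T/v}\;\rho_T(\theta)\to c(\theta):=\inf_{b\in\mathbb R^G}\mathbb E\max_{w\in\partial\Phi(y^*)}\langle w-\lambda,\Lambda^{-1/2}Z-b\rangle .$$
*We have $c(\theta)>0$ if $\lambda$ is not an extreme point of $\partial\Phi(y^*)$. In all cases,*
$$c(\theta)\le\sum_g\sqrt{\lambda_g}\bigl(\sqrt{2\log(1/\lambda_g)}+0.4\bigr)\le\sqrt G\bigl(\sqrt{2\log G}+0.4\bigr).$$

*The infinite norm.* Here $\lambda=\sigma^2/\|\sigma\|_2^2$ and $\partial\Phi(y^*)=\Delta_G$. Thus $c(\theta)>0$, and Theorem 4.2(b) gives the local minimax regret $(1+o(1))c(\theta)\sqrt{v/T}$.

*The $k$ worst groups.* Let $N$ be the sum of the $k<G$ largest absolute coordinates, and take equal variances. Then $\partial\Phi(y^*)=\{w\in\Delta_G:w\le1/k\}$, and $b=0$ is optimal by symmetry and convexity. Hence $c(\theta)$ is $\sqrt G$ times the expected average of the $k$ largest coordinates of $Z$.

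*A change of rate.* Let $G=2$ and $N=\|\cdot\|_1+\|\cdot\|_\infty$. If $1/2<\sigma_1^2/\sigma_2^2<2$, then $\lambda=\sigma^2/\|\sigma\|_2^2$ lies strictly inside the segment $\partial\Phi(y^*)=\{w\in\Delta_2:1/3\le w_1\le2/3\}$. The rate is then $T^{-1/2}$. If the ratio lies outside $[1/2,2]$, then $N$ is linear near the optimum and $H=\Lambda-\lambda\lambda^\top$, so $\rho_T\sim v/(4T)$.

### 5.3. Intermediate rates

**Proposition 5.3.** *For $\alpha\in(1,2)$, let $N_\alpha(z)=(|z_1+z_2|^\alpha+|z_1-z_2|^\alpha)^{1/\alpha}$. This is a monotone norm, and at $\sigma_1=\sigma_2$,*
$$\rho_T(\theta)\sim\alpha^{-1}\,\mathbb E|Z_1|^\alpha\,(v/T)^{\alpha/2}.$$

By Theorem 4.2(b), this is the exact local minimax regret. The two rates known for $p$-norms are thus the endpoints of a continuum.

## 6. Proofs of Theorems 4.1 and 4.2

Section 6.1 splits the loss into two nonnegative terms, which lets us treat approximation errors multiplicatively. Section 6.2 reduces the algorithm to a Lipschitz function of a Gaussian vector. Sections 6.3 and 6.4 complete the two proofs. Except in the proof of Theorem 4.1(b), estimates are uniform in the sense of Theorem 4.1(a).

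### 6.1. Decomposing the loss

Given $\theta$, abbreviate $x^*,y^*$ and $\lambda=\lambda^*$, and let $\Lambda=\operatorname{diag}(\lambda)$. Define
$$B(u)=\Phi(y^*+u)-\Phi(y^*)-\langle\lambda,u\rangle,\qquad K(h)=\sum_g\lambda_g(e^{h_g}-1-h_g),$$
and $B_S(u)=\mathbb E\,B(u+S^{1/2}Z)$. By Lemma 2.1, $B$ is convex and $0\le B(u)\le2\|u\|$. Substituting $x=x^*+h$ in (2.2) and (2.1) gives
$$L(x^*+h,\theta)=B(-h)+K(h), \tag{6.1}$$
$$V_S(\theta+u)-V(\theta)-\langle\lambda,u\rangle=\min_h\{B_S(u-h)+K(h)\}. \tag{6.2}$$
The minimum in (6.2) is attained at $h=x_S(\theta+u)-x^*$.

Write $\Gamma_S(\theta)=V_S(\theta)-V(\theta)$, and $\Gamma_T$ for its value at $S=S_T(\theta)$. Call a diagonal matrix $S$ *matched* if its entries are $1+O(\varepsilon)$ times those of $S_T(\theta)$.

Take $u=0$ in (6.2). The choice $h=0$ gives $\Gamma_S\le2\mathbb E\|S^{1/2}Z\|$. Also, $K(h)\ge\|h\|^2/C$ on bounded sets. For matched $S$ it follows that
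$$\Gamma_S\le CT^{-1/2},\qquad \|x_S(\theta)-x^*\|^2\le C\,\Gamma_S. \tag{6.3}$$
By Definition 4.1, $\rho_T=V_{S_T}(\theta)-\mathbb EV(\theta+\xi)$. Lemma 2.1(c) therefore gives
$$0\le\Gamma_T-\rho_T=\mathbb EV(\theta+\xi)-V(\theta)\le(1+o(1))\,\kappa_T/2. \tag{6.4}$$

Let $b_T=M_0\sqrt{\log T/T}$, with $M_0$ large enough that $\mathbb P(\|S^{1/2}Z\|>b_T)=O(T^{-4})$ for matched $S$.

**Lemma 6.1 (Change of covariance).** *Let $S,S'$ be matched. The densities of $\mathcal N(0,S)$ and $\mathcal N(0,S')$ have ratio $1+o(1)$ on $\{\|u\|\le b_T\}$. If $0\le f(u)\le C(1+\|u\|)$, then*
$$\mathbb Ef(S'^{1/2}Z)\le(1+o(1))\,\mathbb Ef(S^{1/2}Z)+O(T^{-2}).$$
*In particular, $\Gamma_S=(1+o(1))\Gamma_T$.*

*Proof.* On the stated set, the logarithm of the density ratio is $O(\varepsilon\log T)=o(1)$. The complement contributes $O(T^{-2})$ by Cauchy–Schwarz. For the last claim, take $f=B(\cdot-h)$, where $h$ is the minimizer in (6.2) at $u=0$ for either matrix. The additive error is negligible because $\Gamma_T\ge\rho_T\ge1/(CT)$ by Lemma 4.1. ∎

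### 6.2. Key argument: comparison with Gaussian noise

Call the pilot *good* if $\|\theta^0-\theta\|\le T^{-1/3}$ and $|\hat v-v|\le\varepsilon$. For a good pilot, Lemma 2.1(b) gives $\lambda^0=(1+O(T^{-1/3}))\lambda$. Hence $k_g=(1+O(\varepsilon))T\lambda_g$, and the algorithm's matrix $S$ is matched.

Given a good pilot, let $\eta_g$ be $\sqrt{v_g/k_g}\,Z_g$ clipped to $[-T^{-1/3},T^{-1/3}]$. Define
$$h=h(Z)=x_S(\theta+\eta)-x^*,\qquad \delta=\varepsilon/\sqrt T .$$
Then $\mathbb E\eta=0$. By (6.3) and Lemma 2.1(b), we always have $\|h\|\le CT^{-1/4}$.

**Lemma 6.2 (Reduction).**
$$\operatorname{Regret}_T(\mathrm{VS},\mathcal D)\le(1+o(1))\sup_{\text{good pilots}}\mathbb E\bigl[B(-h+\delta Z')+K(h)\bigr]+o(1/T).$$

*Proof.* By Definition 3.1 and a Gaussian tail bound, the pilot is good except with probability $O(T^{-1-\gamma/2})$. Given a good pilot, the main batch consists of independent samples of fixed sizes. Coupling each group separately gives $\|\hat\theta-\theta-\eta\|\le CT^{-1/2-\gamma}$, except with probability $O(T^{-1-\gamma})$.

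For large $T$, every group receives at least $m$ samples. Monotonicity of $N$ then gives $R/R^*\le T/m\le\log^2T$. The two exceptional events thus contribute $o(1/T)$ to the regret.

Outside these events, $\lambda_S(\hat\theta)=(1+O(T^{-1/4}))\lambda$. The final batch is feasible because $T^{-1/4}=o(\varepsilon)$. Lemma 2.1(b) and rounding give
$$\log(n/T)=x^*+h+r,\qquad \|r\|\le CT^{-1/2-\gamma}.$$
The loss $L$ is then $o(1)$. By (2.2) and (6.1),
$$R/R^*-1=(1+o(1))\bigl[B(-h-r)+K(h+r)\bigr].$$

It remains to remove $r$. Near zero, $K(u)=(1+o(1))\|u\|_\lambda^2/2$. Since $\|h+r\|_\lambda^2\le(1+\varepsilon)\|h\|_\lambda^2+(1+1/\varepsilon)\|r\|_\lambda^2$, we get $K(h+r)\le(1+o(1))K(h)+o(1/T)$.

For $B$, fix $h$ and $r$, and introduce the weight
$$\omega=1-\sum_g\frac{r_g\operatorname{sign}(Z'_g)}{\delta\,\mathbb E|Z'_1|}.$$
It satisfies $\mathbb E\omega=1$, $\mathbb E[\omega\delta Z']=-r$ and $|\omega-1|\le C\|r\|/\delta=o(1)$. Jensen's inequality under this weight yields
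$$B(-h-r)\le\mathbb E_{Z'}\bigl[\omega B(-h+\delta Z')\bigr]\le(1+o(1))\,\mathbb E_{Z'}B(-h+\delta Z').$$
Taking expectations and using $B,K\ge0$ proves the lemma. ∎

The error $h$ is a nonlinear function of the noise, about which we know little beyond its Lipschitz constant. The next lemma shows that this is enough.

**Lemma 6.3 (Gaussian contraction).** *Let $F:\mathbb R^G\to\mathbb R^G$ be $a$-Lipschitz for the Euclidean norm, and let $\varphi$ be convex and Lipschitz. Then $\mathbb E\varphi(F(Z)-\mathbb EF(Z))\le\mathbb E\varphi(aZ)$.*

*Proof.* Let $X,X'$ be independent Brownian motions in $\mathbb R^G$. For $s<1$, let $A_s$ be the Jacobian of $z\mapsto\mathbb EF(z+\sqrt{1-s}\,Z)$ at $X_s$. Its operator norm is at most $a$, and Itô's formula gives
$$M:=F(X_1)-\mathbb EF(X_1)=\int_0^1A_s\,dX_s .$$
Set $M'=\int_0^1(a^2I-A_sA_s^\top)^{1/2}dX'_s$. By Lévy's characterization, $M+M'\sim\mathcal N(0,a^2I)$. Since $\mathbb E[M'\mid X]=0$, conditional Jensen gives $\mathbb E\varphi(M)\le\mathbb E\varphi(M+M')$. ∎

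### 6.3. Proof of Theorem 4.1

**Part (a).** Fix a good pilot. The weights in Lemma 2.1(b) are $(1+O(T^{-1/4}))\lambda$, clipping is a contraction, and $\lambda_gv_g/k_g\le(1+O(\varepsilon))v/T$. Hence $z\mapsto\Lambda^{1/2}h(z)$ is $a$-Lipschitz with $a=(1+O(\varepsilon))\sqrt{v/T}$.

Let $\bar h=\mathbb Eh$. The matrix $a^2\Lambda^{-1}+\delta^2I$ is matched, so Lemmas 6.3 and 6.1 give
$$\mathbb EB(-h+\delta Z')\le\mathbb EB\bigl(-\bar h-a\Lambda^{-1/2}Z+\delta Z'\bigr)\le(1+o(1))B_S(-\bar h)+O(T^{-2}).$$
Since $-\bar h=\mathbb E(\eta-h)$, Jensen's inequality gives $B_S(-\bar h)\le\mathbb EB_S(\eta-h)$.

Now $h$ is exactly the minimizer in (6.2) for $u=\eta$. Using Lemma 2.1(c), we obtain
$$\mathbb E\bigl[B_S(\eta-h)+K(h)\bigr]=\mathbb EV_S(\theta+\eta)-V(\theta)\le\Gamma_S+\mathbb E\psi_{\lambda_S(\theta)}(\eta).$$
The $\eta_g$ are independent and centered, with variances at most $(1+o(1))v/(T\lambda_g)$. Also, $\lambda_S(\theta)=(1+o(1))\lambda$. The last expectation is therefore at most $(1+o(1))\kappa_T/2$.

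Lemmas 6.2 and 6.1 and inequality (6.4) now give
$$\operatorname{Regret}_T(\mathrm{VS},\mathcal D)\le(1+o(1))(\Gamma_T+\kappa_T/2)\le(1+o(1))(\rho_T+\kappa_T).$$
The factor $5$ follows from Lemma 4.1.

**Part (b).** The map $\lambda^*$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. At a point of differentiability there are two possibilities.

**Lemma 6.4 (Dichotomy).** *If $\lambda^*$ is differentiable at $\theta$, then either $T\rho_T(\theta)\to\infty$, or $B(u)=\frac12u^\top Hu+o(\|u\|^2)$ for some symmetric $H\succeq0$.*

*Proof.* Let $J$ be the derivative of $y^*(\cdot)$ at $\theta$.

Suppose first that $Jd=0$ for some $d\ne0$. As $s\to0$, we have $y^s:=y^*(\theta+sd)=y^*+o(s)$ and $\lambda^s:=\lambda^*(\theta+sd)=\lambda+s\Lambda d+o(s)$. The subgradient inequalities at $y^s$ and $y^*$ give $B(u)\ge\langle\lambda^s-\lambda,\,u-(y^s-y^*)\rangle$. Put $t=T^{-1/2}$ and take $s=\pm Mt$ with $M$ fixed. Then
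$$B(u)\ge Mt\,|\langle\Lambda d,u\rangle|-o(t)\|u\|-o(t^2).$$
Assume that $\Gamma_T=O(t^2)$ along a subsequence. By (6.3), $h_T:=x_{S_T}(\theta)-x^*=O(t)$ along it. Shifting a centered Gaussian variable cannot reduce its mean absolute value, so
$$\Gamma_T\ge\mathbb EB(\xi-h_T)\ge Mt^2\sqrt{2v/\pi}\,\|d\|_\lambda-o(t^2).$$
This is a contradiction for large $M$. Thus $T\Gamma_T\to\infty$, and $T\rho_T\to\infty$ by (6.4).

Suppose next that $J$ is invertible. By (6.2) with $S=0$,
$$B\bigl(y^*(\theta+u)-y^*\bigr)=V(\theta+u)-V(\theta)-\langle\lambda,u\rangle-K\bigl(x^*(\theta+u)-x^*\bigr).$$
Lemma 2.1(c) shows that $\nabla V=\lambda^*$, which is differentiable at $\theta$. The right side is therefore $P(u)+o(\|u\|^2)$ for a quadratic form $P$.

Consider the nonnegative convex functions $f_t(w)=t^{-2}B(tw)$ as $t\downarrow0$. Taking $u=tJ^{-1}w$ shows that $f_t(w_t)\to P(J^{-1}w)$ for some $w_t\to w$. Applying this at the vertices of a large cube shows, by convexity, that the $f_t$ are eventually uniformly bounded on any given ball. They are thus locally equi-Lipschitz, and they converge locally uniformly to $P(J^{-1}\cdot)$. This is the required expansion. ∎

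If $T\rho_T\to\infty$, then part (b) follows from part (a). Otherwise $B$ has a quadratic expansion. The calculation below uses only this expansion, so it also proves Proposition 5.1.

Together with $B(u)\le2\|u\|$, the expansion gives $B(u)\le C\|u\|^2$ for all $u$. Put $t=T^{-1/2}$, $A=(H+\Lambda)^{-1}H$ and $\tau=\frac v2\operatorname{tr}(\Lambda^{-1}H)$. For matched $S$, dominated convergence and convexity give the locally uniform limit
$$T\bigl[B_S(t(u-w))+K(tw)\bigr]\to\tau+\tfrac12(u-w)^\top H(u-w)+\tfrac12w^\top\Lambda w .$$
For $S=0$ the same limit holds without $\tau$. The limit is uniquely minimized at $w=Au$, with value $\tau+\frac12u^\top(H-HA)u$. Since the functions are convex, their minimizers and minimum values converge too, locally uniformly in $u$.

By (6.2), it follows that $T\Gamma_T\to\tau$. By (6.4), with domination from Lemma 2.1(c), it also follows that $T(\Gamma_T-\rho_T)\to\frac v2\operatorname{tr}(\Lambda^{-1}(H-HA))$. Subtracting gives $T\rho_T\to\frac v2\operatorname{tr}(\Lambda^{-1}HA)$, which is Proposition 5.1.

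Along any sequence of good pilots, $\sqrt T\,h\to A\zeta$ pointwise, where $\zeta_g=\sqrt{v_g/\lambda_g}\,Z_g$. Since $\Gamma_S=O(1/T)$, inequality (6.3) and Lemma 2.1(b) give $\sqrt T\|h\|\le C(1+\|Z\|)$. Finally, $\sqrt T\delta\to0$ and $A^\top(H+\Lambda)A=HA\succeq0$. Dominated convergence yields
$$T\,\mathbb E\bigl[B(-h+\delta Z')+K(h)\bigr]\to\tfrac12\mathbb E\,\zeta^\top HA\zeta\le\tfrac v2\operatorname{tr}(\Lambda^{-1}HA).$$
Lemma 6.2 completes the proof. ∎

### 6.4. Proof of Theorem 4.2

Both lower bounds come from the following estimate on small cubes.

**Lemma 6.5 (Lower bound on a cube).** *Let $Q$ and $Q^-$ be cubes with a common center $\theta^c$ and half-sides $r$ and $r-b_T$, where $2b_T\le r\le T^{-1/5}$. Uniformly over policies and over $\theta^c$ in a compact set,*
$$\int_Q\operatorname{Regret}_T(\pi,\mathcal D_\theta)\,d\theta\ge(1-o(1))\int_{Q^-}\rho_T(\theta)\,d\theta .$$

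*Proof.* *Step 1: removing adaptivity.* Let $x^c=x^*(\theta^c)$. Define $\tilde x=\log(n/T)$ if $\|\log(n/T)-x^c\|\le\varepsilon/2$, and $\tilde x=x^c$ otherwise.

In the second case, for $\theta\in Q$, the vector $\log(n/T)$ is at distance at least $\varepsilon/4$ from $x^*(\theta)$. By (6.1), its loss is at least $\varepsilon^2/C$, whereas $L(x^c,\theta)\le Cr=o(\varepsilon^2)$. Since $e^L-1\ge L$, we conclude that
$$\operatorname{Regret}_T(\pi,\mathcal D_\theta)\ge\mathbb E_\theta L(\tilde x,\theta)\qquad(\theta\in Q).$$

Generate each group's samples in advance, and set $k_g=\lceil(1+\varepsilon)Te^{x_g^c}\rceil$. If the policy ever requests more than $k_g$ samples from group $g$, then $\tilde x=x^c$. Hence $\tilde x$ is a function of the first $k_g$ samples of each group and of the policy's own randomization.

*Step 2: a location family.* For these samples $Y_{g,i}$, a sufficient statistic is $\hat\theta_g=\log(k_g^{-1}\sum_iY_{g,i}^2)$ in family (i), and $\hat\theta_g=2\log(k_g^{-1}\sum_iY_{g,i})$ in family (ii). The errors $\hat\theta_g-\theta_g$ are independent. Each is distributed as $a\log U$, where $U$ is gamma with mean $1$ and shape $\nu$. Here $(a,\nu)=(1,k_g/v)$ in family (i) and $(a,\nu)=(2,k_g)$ in family (ii). In both cases $a^2/\nu=v/k_g$.

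By Stirling's formula, $\log U$ has density
$$(1+O(1/\nu))\sqrt{\nu/2\pi}\,\exp\{-\nu(e^s-1-s)\}.$$
We have $Tb_T^3\to0$, and $\operatorname{diag}(v/k_g)$ is matched at every point of $Q$. Let $f$ be the density of $\hat\theta-\theta$. By Lemma 6.1, on $\{\|u\|\le b_T\}$ it is $1+o(1)$ times the density of $\mathcal N(0,S_T(z))$, for any $z\in Q$.

*Step 3: integration.* By sufficiency, the conditional law of $\tilde x$ given $\hat\theta$ does not depend on $\theta$. Since $L\ge0$, Tonelli's theorem gives
$$\int_Q\mathbb E_\theta L(\tilde x,\theta)\,d\theta\ge\int_{Q^-}\ \inf_{\|x-x^c\|\le1}\int_{\|u\|\le b_T}L(x,z-u)f(u)\,du\,dz .$$
Replace $f$ by the density of $\mathcal N(0,S_T(z))$. Because $L(x,z-u)\le C(1+\|u\|)$, extending the inner integral to $\mathbb R^G$ changes it by $O(T^{-2})$. The infimum is thus at least $(1-o(1))\rho_T(z)-O(T^{-2})$. Lemma 4.1 absorbs the last term. ∎

**Part (a).** Take $r=T^{-1/3}$ and let $q_r(\theta)=\min_{\|\theta'-\theta\|\le r}q(\theta')$. Multiply the inequality of Lemma 6.5 by $(2r)^{-G}q_r(\theta^c)$ and integrate over $\theta^c$. This gives
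$$\int\operatorname{Regret}_T\,q\ge(1-o(1))(1-b_T/r)^G\int\rho_T\,q_{2r}.$$
On the support of $q$, we have $q_{2r}\ge(\sqrt q-Cr)_+^2\ge(1-\varepsilon)q-Cr^2/\varepsilon$. Since $\rho_T\le CT^{-1/2}$, the subtracted term contributes $O(T^{-7/6}\log^2T)=o(1/T)$. By Lemma 4.1, this proves the lower bound.

For the upper bound, fix $\beta>0$ and consider
$$T\bigl(\operatorname{Regret}_T(\mathrm{VS},\mathcal D_\theta)-(1+\beta)\rho_T(\theta)\bigr)_+ .$$
For large $T$, this is uniformly bounded on the support of $q$ by Theorem 4.1(a). It tends to zero almost everywhere by Theorem 4.1(b). Dominated convergence gives $\int\operatorname{Regret}_T\,q\le(1+\beta)\int\rho_T\,q+o(1/T)$. The claim follows from Lemma 4.1, since $\beta$ is arbitrary.

**Part (b).** Let $S=S_T(\theta)$. Apply Lemma 2.1(c) to both $V_S$ and $V$, and use (6.3), to get
$$|\Gamma_S(\theta+u)-\Gamma_S(\theta)|\le C\sqrt{\Gamma_S(\theta)}\,\|u\|+C\|u\|^2 .$$
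For $\|u\|\le r_T$, the right side is $o(\rho_T(\theta))$. Moreover, $r_T=o(T^{-1/4})$, so $S$ is matched at $\theta+u$. The hypotheses also give $\kappa_T=o(\rho_T(\theta))$. Lemma 6.1 and (6.4) then show that $\rho_T(\theta')=(1+o(1))\rho_T(\theta)$ throughout the neighborhood.

Theorem 4.1(a) now gives the upper bound. Lemma 6.5 with $r=r_T$ gives the lower bound, because $b_T=o(r_T)$. ∎

## 7. Conclusion

For every monotone norm, the leading cost of not knowing the variances is the value of information in one Gaussian decision problem, and three batches suffice to attain it. The local shape of the norm determines both the rate and the constant.

Our results are asymptotic for a fixed norm and number of groups, and the lower-order terms are not uniform as an optimal proportion tends to zero. They require estimators that converge at rate $k^{-1/2}$. This covers the three families instantiated by Aznag et al. (2025), apart from instances with $v=0$, but their width framework also allows other rates. When the groups have different noise levels, our bound uses the largest. Finding the exact constant for general norms in that case remains open.

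## Appendix A. Auxiliary lemmas

### A.1. Proof of Lemma 2.1

The function $\Phi$ is nondecreasing and satisfies $\Phi(y+a\mathbf 1)=\Phi(y)+a$. To check convexity, we may therefore assume $\Phi(y)=\Phi(y')=0$. For $s\in[0,1]$, we have $e^{(1-s)y+sy'}\le(1-s)e^y+se^{y'}$, and the right side has norm at most $1$. These three properties pass to $\Phi_S$ and place its subgradients in $\Delta_G$.

(a) Let $\mathbf e_g$ be the $g$-th unit vector. Jensen's inequality and monotonicity give $\Phi_S(y)\ge\Phi(y)\ge y_g+\log N(\mathbf e_g)$. The objective in (2.1) is thus coercive as well as strictly convex. Its optimality condition is the stated inclusion, which gives $x_S\le0$ and $\Psi(x_S)=0$. A lower bound on $x_S$ follows from
$$\theta_g-x_S(\theta)_g+\log N(\mathbf e_g)\le V_S(\theta)\le\Phi_S(\theta)+\log G .$$

(b) Let $x=x_S(\theta)$ and $x'=x_S(\theta')$. The mean value theorem gives $e^{x_g}-e^{x'_g}=\mu_g(x_g-x'_g)$, with $\mu_g$ as stated. Monotonicity of $\partial\Phi_S$ gives $\langle e^x-e^{x'},(\theta-\theta')-(x-x')\rangle\ge0$. Hence $\|x-x'\|_\mu^2\le\sum_g\mu_g(x_g-x'_g)(\theta_g-\theta'_g)$, and Cauchy–Schwarz finishes the argument.

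(c) Let $a=\log\sum_g\lambda_S(\theta)_ge^{u_g}$. Using $x_S(\theta)+u-a\mathbf 1$ in the program for $\theta+u$ gives $V_S(\theta+u)\le V_S(\theta)+a$, which is the upper bound. As an infimal convolution of convex functions, $V_S$ is convex. The upper bound forces each of its subgradients at $\theta$ to equal $\lambda_S(\theta)$, which gives the lower bound. ∎

### A.2. Proof of Lemma 3.1

Let $U_1,\dots,U_k$ be i.i.d. and centered, with mean $\bar U$ and $\mathbb E|U_1|^p<\infty$ for some $p>2$. We use two known facts.

- The Marcinkiewicz–Zygmund and Markov inequalities give $\mathbb P(|\bar U|>s)\le C_p\mathbb E|U_1|^p(ks^2)^{-p/2}$.
- Sakhanenko (1985) gives a coupling with a standard normal $Z_1$ such that $\mathbb E\bigl|k\bar U-\sqrt{k\operatorname{Var}U_1}\,Z_1\bigr|^p\le C_pk\,\mathbb E|U_1|^p$.

Let $X_i$ be the standardized samples, and put $U_i=X_i^2-1$, so that $\operatorname{Var}U_1=v$. The sample variance, normalized by $k$, equals $\sigma^2(1+\bar U-\bar X^2)$. If it vanishes, define the estimates arbitrarily. Take $\gamma=1/30$ and $p=9/2$.

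By the first fact, $|\bar U|$ and $|\bar X|$ are at most $k^{-1/4-\gamma/2}$, except with probability $O(k^{-21/20})$. On this event, $\hat\theta_k-\log\sigma^2=\bar U+O(k^{-1/2-\gamma})$. By the second fact, $|\bar U-\sqrt{v/k}\,Z_1|\le k^{-1/2-\gamma}$, except with probability $O(k^{-11/10})$.

The sample kurtosis is a locally smooth function of the first four sample moments of the $X_i$. By the first fact with $p=9/4$, each of these is within $k^{-\gamma}$ of its mean, except with probability $O(k^{-21/20})$. All the exceptional probabilities are $O(k^{-1-\gamma})$, and small $k$ are handled by enlarging $C_0$.

For exponential samples, take $U_i=Y_i/\sigma-1$ and apply the same argument to $2\log(1+\bar U)$. ∎

### A.3. Proof of Lemma 4.1

We use (6.1)–(6.4), which do not rely on this lemma. The upper bound follows from (6.3) and (6.4).

For the lower bound, we first show that $B\ge\psi_\lambda$. Let $z=e^{y^*}$ and $s\in(0,1)$. Convexity of $N$ and the inclusion $\lambda\in\partial\Phi(y^*)$ give
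$$(1-s)N(z)+sN(ze^u)\ge N\bigl(z(1+s(e^u-1))\bigr)\ge N(z)\exp\bigl\langle\lambda,\log(1+s(e^u-1))\bigr\rangle .$$
Comparing derivatives at $s=0$ yields $N(ze^u)\ge N(z)\sum_g\lambda_ge^{u_g}$, as claimed.

Write $|u|^2=\operatorname{Var}_\lambda(u)$. Multiplying the weights by factors $1+o(1)$ changes this quantity by a factor $1+o(1)$. Let $\theta_1,\theta_2$ be independent copies of $\theta+\xi$, conditioned on $\|\xi\|\le T^{-1/3}$. Denote the objects attached to $\theta_i$ by $x_i^*,y_i^*,\lambda_i,B_i$. Then
$$\langle\lambda_1-\lambda_2,y_1^*-y_2^*\rangle=B_1(y_2^*-y_1^*)+B_2(y_1^*-y_2^*)\ge(1-o(1))|y_1^*-y_2^*|^2 .$$
We have $\lambda_1-\lambda_2=\mu(x_1^*-x_2^*)$ with $\mu=(1+o(1))\lambda$, and the coordinates of this vector sum to zero. By Cauchy–Schwarz, the left side is at most $(1+o(1))|x_1^*-x_2^*|\,|y_1^*-y_2^*|$. Since $\theta_i=x_i^*+y_i^*$, it follows that
$$|\theta_1-\theta_2|\le(2+o(1))\,|x_1^*-x_2^*| .$$

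The minimizer in Definition 4.1 is $x=x_{S_T}(\theta)$, and $\|x-x_1^*\|=o(1)$ by (6.3). By (6.1) and $B_1\ge\psi_{\lambda_1}$, we have $L(x,\theta_1)\ge(1-o(1))|x-x_1^*|^2$. Therefore
$$\rho_T\ge(1-o(1))\,\mathbb E|x-x_1^*|^2\ge\frac{1-o(1)}2\,\mathbb E|x_1^*-x_2^*|^2\ge\frac{1-o(1)}8\,\mathbb E|\theta_1-\theta_2|^2=(1-o(1))\frac{\kappa_T}4 .\qquad∎$$

## Appendix B. Evaluating the value of information

### B.1. Proof of Proposition 5.2

Let $B'(u)=\max_{w\in\partial\Phi(y^*)}\langle w-\lambda,u\rangle$. By convexity, $B(tu)/t$ decreases to $B'(u)$ as $t\downarrow0$. Take $t=\sqrt{v/T}$, and set $u=0$ in (6.2).

Since $B\ge B'$ and $K\ge0$, we get $\Gamma_T\ge t\,c(\theta)$. Choosing $h=tb$ and using dominated convergence gives $\limsup\Gamma_T/t\le\mathbb EB'(\Lambda^{-1/2}Z-b)$ for every $b$. The limit follows from (6.4).

If $\lambda$ is not extreme, then $\lambda\pm d\in\partial\Phi(y^*)$ for some $d\ne0$. Thus $B'(u)\ge|\langle d,u\rangle|$, and $c(\theta)\ge\mathbb E|\langle d,\Lambda^{-1/2}Z\rangle|>0$.

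For the upper bound, put $s_g=\sqrt{2\log(1/\lambda_g)}$ and $b_g=s_g/\sqrt{\lambda_g}$. Since $\partial\Phi(y^*)\subseteq\Delta_G$,
$$c(\theta)\le\sum_g\lambda_g^{-1/2}\,\mathbb E(Z_g-s_g)_++\sum_g\sqrt{\lambda_g}\,s_g .$$
Now use $\mathbb E(Z_g-s_g)_+\le e^{-s_g^2/2}/\sqrt{2\pi}\le0.4\lambda_g$. The last inequality of the proposition follows from Cauchy–Schwarz and $\sum_g\lambda_g\log(1/\lambda_g)\le\log G$. ∎

### B.2. Proof of Proposition 5.3

The function $N_\alpha$ is an $\ell_\alpha$-norm composed with an invertible linear map. Its partial derivatives are nonnegative on the positive quadrant, because $z_1+z_2\ge|z_1-z_2|$ there.

At $\sigma_1=\sigma_2$, symmetry and uniqueness give $\lambda^*=\lambda_{S_T}=(1/2,1/2)$, so $\Gamma_T=\mathbb EB(\xi)$. With $d=(u_1-u_2)/2$,
$$B(u)=\log\cosh d+\alpha^{-1}\log\bigl(1+|\tanh d|^\alpha\bigr).$$
This is asymptotic to $|d|^\alpha/\alpha$ as $d\to0$, and it is at most $C|d|^\alpha$ everywhere. Since $(\xi_1-\xi_2)/2\sim\mathcal N(0,v/T)$, the claim follows from dominated convergence and (6.4). ∎
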